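\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\newcommand{\G}{\mathcal{G}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\diag}{\mathrm{diag}}

\title{\LARGE \bf Self-Organizing Random Regular Graphs Can Take\\ Exponentially Long to Become Regular}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A multi-agent network can gain robustness by rewiring itself into a random regular graph. Yaz{\i}c{\i}o\u{g}lu, Egerstedt, and Shamma gave a decentralized algorithm that does this in the limit, starting from any connected graph with a possibly non-integer average degree $k>2$. We show that its convergence time is not polynomial in the number of agents, $n$. Let $C\log n\le k\le n^{1/8}$ for a large constant $C$, let $k$ be bounded away from the integers, and fix the parameters of the algorithm, with an edge addition probability of at most $1/20$. From almost every initial graph, with high probability, the network overshoots both admissible degrees in $O(k)$ rounds and is not regular in any of the first $e^{\Omega(k)}$ rounds. If instead $k\ge 0.9n$ and the fractional part of $k$ is in $(0,1/2]$, then with high probability $e^{\Omega(n)}$ rounds are needed, from every connected initial graph and for all parameter values. The case of constant $k$ remains open.
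\end{abstract}

\section{Introduction}

How well a multi-agent network tolerates failures and noise depends on the connectivity of its interaction graph, while its cost grows with the number of edges. Random regular graphs offer high connectivity at a low cost. It is therefore attractive to let the agents form such a graph by themselves, using only operations among nearby nodes.

Yaz{\i}c{\i}o\u{g}lu, Egerstedt, and Shamma \cite{YES} proposed a graph grammar, $\Phi^*$, for this task. Its rules balance the degrees, randomize the links, and occasionally add or remove an edge. One binary flag per agent keeps the average degree between its initial value, $k$, and $k+2$. They proved that, for $k>2$, their implementation of $\Phi^*$ almost surely reaches a regular graph and then approaches the uniform distribution on the connected graphs of that degree. The ability to handle a non-integer $k$ is the distinguishing feature of the scheme. Their proof rests on reachability, so it does not say how long the agents must wait.

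In this paper, we prove that the wait can be exponentially long. The main result, Theorem \ref{sparse}, concerns networks with $C\log n\le k\le n^{1/8}$ and $k$ bounded away from the integers. It applies to any fixed parameters with an edge addition probability $\beta\le 1/20$, which includes the values used in \cite{YES}. From almost every initial graph, the average degree rises almost to $k+2$ in $O(k)$ rounds, and the graph is not regular for $e^{\Omega(k)}$ rounds. This is superpolynomial as soon as $k/\log n\to\infty$. The same holds when the initial graph is already a strong expander whose degrees differ by at most one. Theorem \ref{dense} shows that tuning the parameters cannot give a polynomial worst-case bound. For $k\ge0.9n$ with fractional part in $(0,1/2]$, the time is $e^{\Omega(n)}$ from every connected initial graph, even if the parameters depend on $n$. All of these statements hold with high probability.

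The cause is that the rules for adjusting the number of edges make irregular nodes multiply. When a node of excess degree adds an edge, it creates two more such nodes. Irregular nodes disappear only when two of them meet, which is rare when they are few. Thus, a constant fraction of the nodes is still irregular when the average degree passes an integer. To come back, the agents must remove edges, and they can only remove edges of triangles, which are scarce in a sparse expander. The main technical task is to show that the graph remains such an expander, although the dynamics are not reversible and many nodes act at once. Our proof needs every degree to stay close to $k$, so it does not reach constant $k$.

Section \ref{related} reviews earlier work, and Section \ref{prelim} describes the algorithm. Section \ref{dynamics} analyzes its three components on sparse networks. Section \ref{time} derives the two lower bounds, and Section \ref{concl} closes with open problems.

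\section{Related Work}\label{related}

The link randomization rule of $\Phi^*$ is the flip of Mahlmann and Schindelhauer \cite{MS}. On regular graphs, polynomial bounds on its mixing time were obtained in \cite{FGMS,CDGH}. Random flips turn a connected $d$-regular graph into an expander in $O(n^2d^2\sqrt{\log n})$ steps if $d=\Omega(\log n)$ \cite{ABLMO}, and in $O(nd\log^2n)$ steps if $d=\Omega(\log^2n)$ \cite{Gia}. Another rapidly mixing local rewiring process is given in \cite{MV}. The results on flips concern the evolution after a regular graph has been reached. We know of no earlier bound on the time that the algorithm of \cite{YES} needs to reach one.

Degree balancing alone is a form of quantized consensus \cite{KBS}, in which the quantity being averaged is conserved. With additions and removals, the irregular nodes instead resemble branching annihilating random walks \cite{BG}. That analogy suggested our argument, but no result about such walks is used, because here the particles change the graph on which they move.

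We follow macroscopic statistics through their one-round drifts, in the spirit of \cite{Wor}. Our treatment of expansion builds on the observation in \cite{ABLMO} that flips replace, in expectation, a part of the graph by a part of its square.

\section{Preliminaries}\label{prelim}

Let $\G=(V,E)$ be a simple graph on $n$ nodes, with adjacency matrix $A$, neighborhoods $\mathcal N_v$, degrees $d_v$, and average degree $\bar d$. Its algebraic connectivity, $\alpha$, is the second-smallest eigenvalue of $\diag(d)-A$. For $S\subseteq V$, we write $\one_S$ for its indicator vector and $e(S)$ for the number of edges inside it. The all-ones matrix is $J$, the Euclidean and spectral norms are $\|\cdot\|$, and $x_+=\max(x,0)$. A \emph{wedge} is a triple $(i,j,h)$ in which $j$ and $h$ are distinct neighbors of $i$. It is \emph{closed} if $jh\in E$ and \emph{open} otherwise.

We study Algorithm II of \cite{YES}, which has parameters $\epsilon,\beta\in(0,1)$. Each node $v$ has a flag, $w_v\in\{0,1\}$, that is initially $0$. In every round, each node is active with probability $p=1-\epsilon$, and each active node picks a uniformly random neighbor. Two nodes that pick each other are \emph{matched}. Each of them \emph{selects} a uniformly random node among the others that picked it, if there is one. Name a matched pair $i,j$ so that $d_i\ge d_j$, and let $h$ and $f$ be their respective selections. The pair draws one of four rules uniformly at random.
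\begin{enumerate}
\item Suppose that $d_i>d_j$ and $(i,j,h)$ is open. With probability $1-\beta$, replace $ih$ by $jh$ (a \emph{transfer}). Otherwise, if $w_i=0$, add $jh$ and set $w_i=1$ (an \emph{addition}).
\item If $(i,j,h)$ and $(j,i,f)$ are open, replace $ih$ by $jh$ and $jf$ by $if$ (a \emph{flip}).
\item If $d_i>d_j$, $w_i=1$, and $(i,j,h)$ is closed, delete $ih$ and set $w_i=0$ (a \emph{removal}).
\item Exchange $w_i$ and $w_j$ (a \emph{swap}).
\end{enumerate}
These five operations are the \emph{moves}. Every node in a move has picked $i$ or $j$, so the moves of a round are node-disjoint.

Let $\G(t)$ be the graph after $t$ rounds, let $k=\bar d(0)$, and let $z$ be the fraction of nodes with flag $0$. The number of edges changes together with the sum of the flags, so
\begin{equation}\label{budget}
\bar d(t)=k+2-2z(t).
\end{equation}
For a statistic $F$, we write $\E\Delta F$ for its expected change in one round, given the current state.

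A round is a function of independent \emph{seeds}, $\xi_1,\dots,\xi_n$. The seed of a node contains its pick (if any), a uniform priority in $[0,1]$, a rule, and a coin. A matched node selects the candidate with the smallest priority, and a pair uses the rule and coin of its member with the larger index. Changing one seed affects only the pairs containing the old or the new pick of that node. Hence, it changes $O(1)$ moves.

\begin{lem}\label{rates}
Suppose that $|d_v-k|\le\rho k$ for all $v$, where $1/k\le\rho\le1/10$. Put
\[
a=p^2(1-e^{-p})/4,\qquad b=p^2(1-e^{-p})^2/4 .
\]
For a wedge $(i,j,h)$, the probability that $i$ and $j$ are matched, draw a given rule, and $i$ selects $h$ is $(1+O(\rho))a/k^3$. If, in addition, $j$ must select a given $f\in\mathcal N_j\setminus\{i,h\}$, it is $(1+O(\rho))b/k^4$. Each node is in a move with probability $O(1/k)$. The implied constants are absolute.
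\end{lem}
\begin{proof}
Let $\pi_v=p/d_v$. Conditioning on the priority of $h$, the first probability is
\[
\tfrac14\pi_i\pi_j\pi_h\int_0^1\prod_{x\in\mathcal N_i\setminus\{j,h\}}(1-\pi_xs)\,ds ,
\]
and the integrand is $(1+O(\rho))e^{-ps}$. The second has an extra factor $\pi_f$ and a double integral of
\[
\prod_{x\notin\{i,j,h,f\}}\big(1-\pi_x(sA_{xi}+s'A_{xj})\big),
\]
which is $(1+O(\rho))e^{-p(s+s')}$. Finally, a node lies in $O(k)$ edges, $O(k^2)$ wedges, and $O(k^3)$ paths of length three.
\end{proof}

We use two concentration inequalities. If changing one seed changes $F$ by at most $L$, then McDiarmid's inequality \cite{McD} gives
\begin{equation}\label{mcd}
\Pr[|F-\E F|\ge\lambda]\le2\exp(-2\lambda^2/(nL^2)).
\end{equation}
Next, let $M=\sum_l Y_l$ be a sum of symmetric $n\times n$ martingale differences with $\|Y_l\|\le L$. Let $\mathcal V$ be the sum of the conditional expectations of the $Y_l^2$. The matrix Freedman inequality \cite{Tro} gives
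\begin{equation}\label{freed}
\Pr[\|M\|\ge\lambda,\ \|\mathcal V\|\le v]\le2n\exp\Big(\frac{-\lambda^2}{2v+2L\lambda/3}\Big).
\end{equation}
The scalar inequality is the case of $1\times1$ matrices.

\section{Dynamics on Sparse Networks}\label{dynamics}

\subsection{Problem Formulation}

Fix $\epsilon\in(0,1)$, $\beta\in(0,1/20]$, $\eta\in(0,1/2]$, and $K\ge1$. In the analysis of sparse networks, the positive constants $c$ and $C$, and those implied by $O(\cdot)$, depend only on these four numbers. We take $\delta>0$ sufficiently small in terms of them, and then $n$ sufficiently large. With $B=A-(k/n)J$, we assume that
\begin{gather}
\delta^{-10}\log n\le k\le n^{1/8},\quad \mathrm{dist}(k,\mathbb Z)\ge\eta,\label{range}\\
\max_v|d_v(0)-k|\le\delta^4k/2,\quad \|B(0)\|\le\delta^2k.\label{init}
\end{gather}
Call a graph \emph{good} if it satisfies the following conditions.
\begin{itemize}
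\item[(G1)] $|d_v-k|\le\delta^4k$ for every $v$.
\item[(G2)] $\|B\|\le\delta k$.
\item[(G3)] $e(S)\le\delta^{3/2}k^2$ whenever $|S|\le2k$.
\end{itemize}
In a good graph, Lemma \ref{rates} applies with $\rho=\delta^4$. Each node lies in $O(\delta^{3/2}k^2)$ closed wedges, and for all vectors $x,x'$,
\begin{equation}\label{mix}
\big|x^TAx'-\tfrac kn(\one^Tx)(\one^Tx')\big|\le\delta k\|x\|\|x'\| .
\end{equation}
By (\ref{init}), initially $e(S)\le 2k^3/n+\delta^2k^2$ for $|S|\le 2k$. Thus, $\G(0)$ is good.

Let $H=\lceil e^{\delta^9k}\rceil$. Let $\sigma$ be the first time at which the graph is not good, or $H$ if that is smaller. An event is \emph{likely} if it fails with probability $O(e^{-\delta^9k})$. By (\ref{range}), it is likely that none of $n^{O(1)}H$ events occurs if each has probability at most $n^{O(1)}e^{-c\delta^8k}$.

Our goal is to show that the graph is not regular up to time $\sigma$, and that $\sigma=H$. We examine the three components of $\Phi^*$ in turn.

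\subsection{Degree Balancing}

Put $x_v=d_v-k$, $\theta=1/100$, and $\nu=a/(30k)$. Let $\psi>0$ be increasing, convex, and integrable at $-\infty$, with $\psi(x+1)\le e^\theta\psi(x)$. Define $\varphi(x)=\int_{-\infty}^x\psi$ and
\[
\Lambda=\sum_v[\varphi(x_v)+\varphi(-x_v)],\quad
\Psi=\sum_v[\psi(x_v)+\psi(-x_v)].
\]

\begin{lem}\label{drift}
On a good graph, $\E\Delta\Lambda\le-\nu\Psi+30\nu n\psi(0)$.
\end{lem}
\begin{proof}
Write $g_v=\psi(x_v)$, $\bar g_v=\psi(-x_v)$, $G_v=g_v+\bar g_v$, and $\nabla_{ij}=|g_i-g_j|+|\bar g_i-\bar g_j|$. A transfer on $(i,j,h)$ changes $\Lambda$ by at most
\[
-\nabla_{ij}+(e^\theta-1)(G_i+G_j).
\]
An addition raises $\Lambda$ by at most $e^\theta(G_j+G_h)$, and a removal by at most $e^\theta(G_i+G_h)$. The sum of $G_i+G_j+G_h$ over the closed wedges is $O(\delta k^2\Psi)$. Since $\nabla_{ij}=0$ when $d_i=d_j$, Lemma \ref{rates} gives
\begin{align}
\frac ka\,\E\Delta\Lambda\le{}&-\frac{1-\beta}{k}\sum_{ij\in E}\nabla_{ij}\nonumber\\
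&+\big(e^\theta-1+2\beta e^\theta+O(\delta)\big)\Psi.\label{pre}
\end{align}

By (G1) and (\ref{mix}), at least $(\frac12-2\delta)k|S|$ edges leave any set $S$ with $|S|\le n/2$. Let $\mu$ be a median of the $x_v$. Integrating this bound over the level sets of $g$ and $\bar g$ yields $\sum\nabla_{ij}\ge(\frac12-2\delta)k\,\Xi$, where
\[
\Xi=\sum_v|g_v-\psi(\mu)|+\sum_v|\bar g_v-\psi(-\mu)| .
\]
The mean of the $x_v$ lies in $[-2,2]$. We use nothing else about them, so by symmetry we may assume $\mu\ge0$. Put $\Psi_+=\sum g_v$ and $\Psi_-=\sum\bar g_v$. The lower half of the empirical distribution of the $x_v$ has mean at most $4-\mu$. By Jensen's inequality, $\Psi_-\ge\frac n2\psi(\mu-4)$, so $n\psi(\mu)\le2.1\Psi_-$. Consequently,
\[
\Xi+n\psi(0)\ge\max\{\Psi_-,\ \Psi_+-1.1\Psi_-\}\ge\Psi/3.1 .
\]
Substitute this in (\ref{pre}). The coefficient of $\Psi$ is then at most $-0.153+0.112+O(\delta)\le-1/30$.
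\end{proof}

Two choices of $\psi$ control the largest deviation and the total amount of large deviations, respectively. For $D\ge0$, let $\Lambda_D$ and $\Psi_D$ correspond to $\psi(x)=\log(1+e^{\theta(x-D)})$. This function is admissible because $\psi'\le\theta\psi$.

\begin{lem}\label{tail}
For any constant $D\ge0$, it is likely that, for all $t\le\sigma$, the graph $\G(t)$ satisfies (G1) and
\begin{equation}\label{taileq}
\sum_v(|x_v(t)|-D)_+\le2\Lambda_{D+\nu t}(0)+O(e^{-\theta D}n)+o(n).
\end{equation}
\end{lem}
\begin{proof}
First take $\psi(x)=e^{\theta x}$, so that $\Lambda=\Psi/\theta$. By Lemma \ref{drift} and induction,
\[
\E[\Psi(t);\,t\le\sigma]\le30n+\Psi(0)\le32ne^{\theta\delta^4k/2}.
\]
A violation of (G1) forces $\Psi>e^{\theta\delta^4k}$. Markov's inequality and a union bound over $t$ prove the first claim.

For the second, note that $\partial\Lambda_D/\partial D=-\Psi_D$ and that $\Psi_D$ decreases in $D$. Hence, $\Lambda_D-\nu\Psi_D\le\Lambda_{D+\nu}$. In a round that starts from a good graph, one seed changes $\Lambda_D$ by $O(k)$. By (\ref{mcd}) and (\ref{range}), a deviation of $n^{0.7}$ from the conditional mean has probability at most $e^{-k}$. It is therefore likely that
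\[
\Lambda_{D'}(t+1)\le\Lambda_{D'+\nu}(t)+30\nu ne^{-\theta D'}+n^{0.7}
\]
for all $t<\sigma$ and all $D'=D+l\nu$ with $l=0,\dots,\lfloor k^2\rfloor$. Iterating $r=\min(t,\lfloor k^2\rfloor)$ times gives
\[
\Lambda_D(t)\le\Lambda_{D+\nu r}(t-r)+O(e^{-\theta D}n)+n^{0.95}.
\]
If $r<t$, then $\nu r\ge\delta^4k$, and the first term is $O(e^{-\theta D}n)$ by (G1). Finally, $\varphi(x)\ge(x-D)_+\log2$.
\end{proof}

\subsection{Average Degree Manipulation}

We next show that irregularity sustains itself. For an integer $m\in[0,n]$, let $u_m$ be the fraction of nodes whose degree is not $m$. Define
\begin{align*}
X_m&=n^{-1}\big(\#\{v:d_v<m\}+2\,\#\{v:d_v>m\}\big),\\
\Gamma&=n^{-2}\,\#\{(i,j)\in V^2:d_i>d_j\},\\
y&=n^{-2}\,\#\{(i,j)\in V^2:d_i>d_j,\ w_i=0\}.
\end{align*}
These definitions imply $y\le\min(z,\Gamma)$ and
\begin{equation}\label{gam}
u_m(1-u_m)\le\Gamma\le u_m,\qquad 2\Gamma\ge\min_m u_m.
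\end{equation}
The statistic $y$ measures the opportunities for additions. It serves as a correction term, since the zero flags could momentarily sit on nodes that are unable to use them.

\begin{lem}\label{rec}
There is a constant $\kappa\in(0,1/2]$ with the following property. Put $U_m=X_m+\kappa y$ and $\tilde z=z-\kappa y$. It is likely that, for all $t<\sigma$ and all $m$,
\begin{align}
U_m(t+1)&\ge U_m+(cz\Gamma-Cu_m^2-C\sqrt\delta)/k,\label{recU}\\
\tilde z(t+1)&\le\tilde z-(cz\Gamma-C\sqrt\delta)/k,\label{recz}
\end{align}
where the right-hand sides are evaluated at time $t$.
\end{lem}
\begin{proof}
Consider a good graph. Let $Z$ be the set of nodes with flag $0$, and let $r_i$ be the fraction of nodes with degree less than $d_i$. Thus, $n\Gamma=\sum_ir_i$ and $ny=\sum_{i\in Z}r_i$.

\emph{Drift of $z$.} Let $L=\lceil\delta^{-1/2}\rceil$. For $0\le l<L$, apply (\ref{mix}) to the set $\{i\in Z: l/L\le r_i<(l+1)/L\}$ and a set of $\lceil ln/L\rceil$ nodes of lowest degree. Summing over $l$ shows that at least $kn(y-1/L-\delta L)$ adjacent pairs $(i,j)$ have $i\in Z$ and $d_i>d_j$. There are only $O(\delta k^2n)$ closed wedges. By Lemma \ref{rates}, the expected number of additions is at least
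\begin{equation}\label{adds}
(cy-C\sqrt\delta)\,n/k,
\end{equation}
and that of removals is $O(\delta n/k)$. Hence,
\begin{equation}\label{dz}
k\,\E\Delta z\le-cy+C\sqrt\delta .
\end{equation}

\emph{Drift of $X_m$.} Let $S=\{v:d_v\ne m\}$. Every transfer or addition has $i\in S$ or $j\in S$. Suppose that its wedge contains exactly one node of $S$. Then a transfer does not decrease $nX_m$. An addition raises $nX_m$ by $4$ if $d_i>m$, and by at least $2-1$ if $d_j<m$. By (G1) and (G2), the number of wedges with two or more nodes in $S$ is at most
\[
4k\,\one_S^TA\one_S+\|A\one_S\|^2=O\big((u_m^2+\delta)k^2n\big).
\]
Every move changes $nX_m$ by $O(1)$. Together with (\ref{adds}), this gives
\begin{equation}\label{dX}
k\,\E\Delta X_m\ge cy-Cu_m^2-C\sqrt\delta .
\end{equation}

\emph{Drift of $y$.} A pair $(i,j)$ with $d_i>d_j$ is counted by $y$ after the round on each of two disjoint events. The first is that $i\in Z$ and neither node is in a move. For $i\in Z$, it has probability $1-O(1/k)$. The second is that $j$ is inactive and $i$ swaps flags with a neighbor in $Z$. It has probability at least $c((A\one_Z)_i-1)/k^2$. By (\ref{mix}), $r^TA\one_Z\ge kn(z\Gamma-\delta)$. Summing over the pairs, we obtain
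\begin{equation}\label{dy}
k\,\E\Delta y\ge cz\Gamma-Cy-C\delta .
\end{equation}

Choose $\kappa$ so that $\kappa$ times the term $Cy$ in (\ref{dy}) is at most the terms $cy$ in (\ref{dz}) and (\ref{dX}). This proves (\ref{recU}) and (\ref{recz}) in expectation. One seed changes $U_m$ and $\tilde z$ by $O(1/n)$. By (\ref{mcd}), it is likely that all deviations from the conditional means are at most $n^{-0.3}\le\sqrt\delta/k$.
\end{proof}

When $u_m$ is small, the gain in (\ref{recU}) is linear in $u_m$, whereas the loss is quadratic. This keeps the graph away from regularity while unused flags are plentiful. Once they are scarce, the average degree is not an integer.

\begin{lem}\label{trap}
Suppose that (\ref{recU}) and (\ref{recz}) hold for all $t<\sigma$. Let $t_1\le\sigma$ satisfy $z(t_1)=1$ or $z(t_1)\le\eta/4$. Suppose also that, for some $D=O(1)$,
\begin{equation}\label{tailhyp}
\sum_v(|x_v(t)|-D)_+\le\eta n/4\quad(t_1\le t\le\sigma).
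\end{equation}
Then, for $t_1\le t\le\sigma$, the graph $\G(t)$ is not regular and
\[
z(t)\le2z(t_1)e^{-c(t-t_1)/k}+O(\sqrt\delta).
\]
\end{lem}
\begin{proof}
Consider a time in $[t_1,\sigma]$. If $u_m\le1/2$, then (\ref{tailhyp}) implies $|m-k|\le D+1$, and hence
\[
|\bar d-m|\le\eta/4+(2D+1)u_m .
\]
If $z=1$ or $z\le\eta/4$, then $\mathrm{dist}(\bar d,\mathbb Z)\ge\eta/2$ by (\ref{budget}). In either of these two cases, every $u_m$ is therefore at least $u_*=\eta/(8D+4)$.

Note that $u_m\le U_m\le3u_m$. Choose a constant $v_*\le u_*/2$ such that $c\eta u/8\ge2Cu^2$ for $0\le u\le2v_*$, where $c$ and $C$ are those in (\ref{recU}). We prove by induction that $U_m\ge v_*$. This holds at time $t_1$. If $U_m(t)\ge2v_*$, then $U_m(t+1)\ge2v_*-O(1/k)\ge v_*$. Otherwise, $v_*/3\le u_m<2v_*\le u_*$, which forces $z>\eta/4$. Since $\Gamma\ge u_m/2$, the increment in (\ref{recU}) is at least $(c\eta v_*/48-C\sqrt\delta)/k>0$.

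Thus, $u_m\ge v_*/3$ for every $m$, and the graph is not regular. Moreover, $\Gamma\ge v_*/6$ by (\ref{gam}). As $z/2\le\tilde z\le z$, iterating (\ref{recz}) gives the bound on $z$.
\end{proof}

\subsection{Link Randomization}

It remains to show that the flips maintain (G2) and (G3). Divide time into consecutive \emph{windows} of $\tau=\lfloor\delta^2k^2\rfloor$ rounds. The \emph{noise} of a statistic $F$ in a window is the sum of $\Delta F-\E\Delta F$ over the rounds of the window that start before $\sigma$. The moves of a round are dependent, so we bound the noise of $A$ by revealing one seed at a time.

\begin{lem}\label{noise}
It is likely that the following holds in every window. Each node is in $O(\delta^2k)$ moves up to time $\sigma$, the noise of each degree is at most $\delta^4k$ in absolute value, and the noise of $A$ has norm at most $\delta^4k$.
\end{lem}
\begin{proof}
The first two claims follow from the scalar case of (\ref{freed}), because the increments are bounded and have variance $O(1/k)$ per round.

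For the third, consider a round that starts from a good graph. Let $\xi^{(v)}$ be $\xi$ with $\xi_v$ resampled. Let $I_v$ be the set of nodes that belong to a move occurring under exactly one of $\xi$ and $\xi^{(v)}$. Each row of $\Delta A$ has at most two nonzero entries. Hence, $D_v=\Delta A(\xi)-\Delta A(\xi^{(v)})$ has norm at most $4$, and it is supported on $I_v\times I_v$. The Doob martingale differences of $\Delta A$ are $Y_v=\E[D_v\mid\xi_{\le v}]$. They satisfy $\|Y_v\|\le4$ and
\begin{equation}\label{var}
\E[Y_v^2\mid\xi_{<v}]\preceq16\,\diag\big(\Pr[x\in I_v\mid\xi_{<v}]\big)_{x\in V}.
\end{equation}

Fix a node $x$, and let $\omega_v=\Pr[x\in I_v\mid\xi]$. We claim that $\sum_v\omega_v\le8$. Under $\xi$, let $x$ pick $x'$ and let $x'$ pick $x''$, as far as these picks exist. Suppose that $v\notin\{x,x',x''\}$. Then $x$ can only belong to a move of the pair $\{x',x''\}$. That move changes only if $v$ was one of its two selections, or if the new pick of $v$ is $x'$ or $x''$. The probabilities of the last event sum to at most $3$ over $v$. This gives the bound $3+2+3$.

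A node in $I_v$ is in a move under $\xi$ or under $\xi^{(v)}$, and these two vectors are exchangeable. Therefore,
\[
\E\sum_v\omega_v\le2\cdot8\,\Pr[x\text{ is in a move}]=O(1/k).
\]
Put $\bar\omega_v=\E[\omega_v\mid\xi_{<v}]$ and $R=\sum_v\bar\omega_v$. For every $v$, we have $\E[\sum_{v'\ge v}\bar\omega_{v'}\mid\xi_{<v}]\le8$. Successive conditioning, as in the proof of Khas'minskii's lemma, gives
\[
\E R^l\le l!\,\E\!\!\sum_{v_1\le\dots\le v_l}\!\!\bar\omega_{v_1}\cdots\bar\omega_{v_l}\le l!\,8^{l-1}\,\E R .
\]
Thus, $\E e^{R/16}\le1+O(1/k)$. A window has at most $k^2$ rounds, so the sum of $R$ over its rounds before $\sigma$ is $O(k)$, except with probability $e^{-k}$. By (\ref{var}) and a union bound over $x$, we may apply (\ref{freed}) with variance bound $O(k)$ and $\lambda=\delta^4k$.
\end{proof}

Transfers are more frequent than flips and have a preferred direction, so their effect on $B$ cannot be treated as an error term. However, the degrees barely change over a window. Hence, the transfers of a window together act like an almost doubly stochastic matrix, which cannot amplify $B$ appreciably.

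\begin{lem}\label{good}
Suppose that the conclusions of Lemma \ref{noise} hold and that $\G(t)$ satisfies (G1) for all $t\le\sigma$. Then $\sigma>\tau$. If, moreover, $z(t)=O(\sqrt\delta)$ for $k/\delta\le t\le\sigma$, then $\G(\sigma)$ is good, and so $\sigma=H$.
\end{lem}
\begin{proof}
Call a graph \emph{very good} if it satisfies (G2) and (G3) with their right-hand sides halved. The graph $\G(0)$ is very good. Consider a window that starts at a very good graph, with matrices $A_0$ and $B_0$. Within the window, and up to time $\sigma$,
\begin{equation}\label{slow}
\|A(t)-A_0\|=O(\delta^2k),
\end{equation}
so the graph stays good. In particular, $\sigma>\tau$. It now suffices to show that, if the window ends by time $\sigma$, then its final graph is very good. Denote the final matrices by $A_1$ and $B_1$, and put $s=\tau/k^2\in[\delta^2/2,\delta^2]$.

\emph{Condition (G3).} Let $|S|\le2k$. In a good graph, $\|A\one_S\|^2=O(\delta^2k^3)$. Every new edge $jh$ closes a wedge $(i,j,h)$. By Lemma \ref{rates}, $O(\delta^2)$ edges are created inside $S$ per round in expectation.

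The same estimate for the set $\mathcal N_i$ shows that only $O(\delta^2k)$ nodes share more than $k/2$ neighbors with $i$. Take an edge $ih$ whose ends share at most $k/2$ neighbors. Since $i$ lies in $O(\delta k^2)$ closed wedges, at least $k^2/4$ pairs $(j,f)$ make both $(i,j,h)$ and $(j,i,f)$ open. Thus, a flip deletes $ih$ with probability at least $c/k^2$. It follows that
\[
\E\Delta e(S)\le-c\,e(S)/k^2+O(\delta^2).
\]
Sum this over the window, using (\ref{slow}) and the bound on the noise of $A$. The initial and final values satisfy
\[
e_1(S)\le(1-cs)e_0(S)+O(\delta^4k^2)\le\delta^{3/2}k^2/2 .
\]

\emph{Condition (G2).} Let $W_{ij}=A_{ij}$ if $d_i>d_j$, and $W_{ij}=0$ otherwise. With $Z$ the set of nodes with flag $0$, put
\begin{align*}
N&=a(1-\beta)k^{-3}\big(W-\diag(W\one)\big),\\
Q&=N+bk^{-3}(A-kI)+a\beta k^{-3}\diag(\one_Z)W .
\end{align*}
Transfers and flips replace $ih$ by $jh$, and additions create $jh$. Summing the probabilities of Lemma \ref{rates} over the wedges gives
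\begin{equation}\label{dA}
\big\|\E\Delta A-Q^TA-AQ\big\|=O(\delta^{3/2}/k).
\end{equation}
Indeed, the difference comes from the factors $1+O(\delta^4)$, from degenerate terms such as $j=h$, from removals, and from moves blocked by a closed wedge. By (G1) and (G3), each of these contributes $O(\delta^{3/2}/k)$ to every absolute row sum.

The same accounting for the degree of a node $j$, which additions can only raise, gives
\[
\E\Delta d_j\ge k\,(\one^TN)_j-O(\delta^{3/2}/k).
\]
Over the window, both the change and the noise of $d_j$ are $O(\delta^4k)$. Hence, every column sum of $\sum_tN(t)$ is at most $O(\delta^{7/2})$. Let $T=\sum_tN(t)-sbI$. Then $\|T\|=O(\delta^2)$, and $I+T$ is entrywise nonnegative with row sums $1-sb$. The norm of a nonnegative matrix is at most the geometric mean of its largest row and column sums, so
\begin{equation}\label{contr}
\|I+T\|\le1-sb+O(\delta^{7/2}).
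\end{equation}

Now sum (\ref{dA}) over the window. Since $\|Q\|=O(k^{-2})$, replacing $Q^TA+AQ$ by $Q^TA_0+A_0Q$ costs $O(\delta^4k)$ by (\ref{slow}). Multiply on both sides by $\Pi=I-J/n$, and note that $A_0\Pi=B_0\Pi$ and $\Pi A=\Pi B$. The term $bk^{-3}A$ of $Q$ then contributes $O(s\delta^2k)$. For the addition term, we have
\[
\|\diag(\one_Z)W\|\le\|\diag(\one_Z)A\|\le(\sqrt z+\delta)k .
\]
By hypothesis, the average of $\sqrt z$ over the window is $O(\delta^{1/4})$. This term therefore contributes $O(s\delta^{5/4}k)$. Including the noise, and using $\|T^TB_0T\|=O(\delta^5k)$, we obtain
\[
\big\|\Pi A_1\Pi-\Pi(I+T)^TB_0(I+T)\Pi\big\|=O(\delta^{13/4}k).
\]
Finally, $\|B_1-\Pi A_1\Pi\|\le2\|B_1\one\|/\sqrt n\le2\delta^4k$ by (G1). With (\ref{contr}), we conclude that
\[
\|B_1\|\le(1-sb)\delta k/2+O(\delta^{13/4}k)\le\delta k/2 .
\]
\end{proof}

\section{Convergence Time}\label{time}

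\subsection{Sparse Networks}

The preceding lemmas combine to give the main result.

\begin{theorem}\label{sparse}
Fix $\epsilon\in(0,1)$, $\beta\in(0,1/20]$, $\eta\in(0,1/2]$, $K\ge1$, and $\zeta>0$. There are $c_0,C_0>0$ with the following property. Let $n$ be large, $C_0\log n\le k\le n^{1/8}$, and $\mathrm{dist}(k,\mathbb Z)\ge\eta$. Let $\mathcal A$ be the event that, for all $t\le e^{c_0k}$,
\begin{itemize}
\item $\G(t)$ is not regular,
\item $\alpha(\G(t))\ge(1-\zeta)k$, and
\item $\bar d(t)\ge k+2-\zeta$ if $t\ge C_0k$.
\end{itemize}
Then the following statements hold.
\begin{enumerate}
\item If $\max_v|d_v(0)-k|\le K$ and $\|A(0)-(k/n)J\|\le c_0k$, then $\Pr[\mathcal A]\ge1-e^{-c_0k}$.
\item If $\G(0)$ is uniformly random among the graphs with $n$ nodes and $kn/2$ edges, then $\Pr[\mathcal A]=1-o(1)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Take $\delta$ small also in terms of $\zeta$, and put $c_0=\delta^{10}$ and $C_0=\delta^{-10}$. We work on the likely events of Lemmas \ref{tail}, \ref{rec}, and \ref{noise}. It suffices to show that $\G(t)$ is not regular for $t\le\sigma$, and that $z(t)=O(\sqrt\delta)$ for $k/\delta\le t\le\sigma$. Lemma \ref{good} then gives $\sigma=H$. The other two assertions follow from (\ref{budget}) and from the bound $\alpha\ge\min_vd_v-\|B\|$.

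\emph{Case 1.} Here (\ref{init}) holds, and $\Lambda_{D+\nu t}(0)=O(e^{-\theta D}n)$. Thus, (\ref{taileq}) implies (\ref{tailhyp}) with $t_1=0$ and a large constant $D$. Since $z(0)=1$, Lemma \ref{trap} completes this case.

\emph{Case 2.} The initial degrees now spread over a range of order $\sqrt k$. We apply Lemma \ref{trap} from the time $t_1=\lceil k^{1.6}\rceil<\tau$, and treat the earlier rounds separately. With probability $1-o(1)$, the graph $\G(0)$ has four properties.

(a) It satisfies (\ref{init}). Indeed, it is a binomial random graph conditioned on its number of edges, an event of probability at least $n^{-2}$, and (\ref{freed}) applies before the conditioning.

(b) No two nodes have three common neighbors, since the expected number of such configurations is $O(k^6/n)$.

(c) Only $o(n^2)$ pairs of nodes have degrees within $2k^{0.2}$ of each other, since $(d_i-d_j)/\sqrt{2k}$ is asymptotically standard normal.

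(d) $\Lambda_{\nu t_1}(0)=o(n)$. Indeed, $\nu t_1\ge ck^{0.6}$. By Chernoff's bound, $|x_v|>\nu t_1/2$ has probability $O(\exp(-ck^{0.2}))$. Such a node contributes $O(k^2)$ by (a), and any other node contributes $o(1)$.

By (d) and (\ref{taileq}), condition (\ref{tailhyp}) holds for a large constant $D$. By Lemma \ref{good}, $\sigma>t_1$.

In the first $\lceil k/\delta\rceil$ rounds, stopped at $\sigma$, a node is in $O(1/\delta)$ moves in expectation. With probability $1-o(1)$, only $o(n)$ nodes are in more than $k^{0.2}$ moves. Then (c) implies $\Gamma\ge1/4$ throughout this period. The graph is thus not regular, and (\ref{recz}) gives $z(\lceil k/\delta\rceil)=O(\sqrt\delta)$.

Next, let $h_v$ be the number of moves involving $v$ up to time $\min(t_1,\sigma)$. By Lemma \ref{rates}, $\E h_v^2=O(k^{1.2})$. During this period, at most $h_v$ edges at $v$ are absent from $\G(0)$. Classify the triangles by whether they have zero, one, or more such edges. By (b), their number never exceeds $nk+\sum_vh_v+\sum_vh_v^2$. Hence, the expected number of removals in this period is
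\[
O(t_1\cdot nk^{1.2}\cdot k^{-3})=o(n).
\]
Only removals increase $z$. With probability $1-o(1)$, we therefore have $z(t)=O(\sqrt\delta)\le\eta/4$ for $k/\delta\le t\le t_1$. At these times, $\bar d$ is not an integer. Lemma \ref{trap} covers all remaining times.
\end{proof}

Case 1 includes very favorable starting points. For example, take a random $\lfloor k\rfloor$-regular graph and add a matching. With high probability, $\|B(0)\|=O(\sqrt k)$ \cite{CGJ}, and each node lacks at most one edge. The algorithm still misses both admissible degrees. It spends almost $n$ extra edges, although the algebraic connectivity was already $(1-o(1))k$ at the start.

\subsection{Dense Networks}

One might hope to avoid the overshoot by letting $\beta$ decrease with $n$. This cannot give a polynomial bound in general, because removals also make irregular nodes multiply. In a dense graph, this can be shown without any control over the history.

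\begin{theorem}\label{dense}
There is an absolute constant $c_0>0$ such that the following holds for all large $n$ and all $\epsilon,\beta\in(0,1)$. Let $\G(0)$ be any connected graph with $k\ge0.9n$ and $0<k-\lfloor k\rfloor\le1/2$. With probability at least $1-e^{-c_0n}$, no $\G(t)$ with $t\le e^{c_0n}$ is regular.
\end{theorem}
\begin{proof}
All constants in this proof are absolute. By (\ref{budget}), only the degrees $m\in\{\lceil k\rceil,\lceil k\rceil+1\}$ can be reached. Fix one of them, and define
\[
X=\sum_v\big[(d_v-m)_++2(m-d_v)_+\big].
\]
Since $m-k\ge1/2$, we have $X(0)\ge n$. The graph is $m$-regular exactly when $X=0$.

Suppose that $X\le\gamma n$, for a small constant $\gamma$. Then all degrees are within $\gamma n$ of $m$, and at most $\gamma n$ of them differ from $m$. Each node has at most $(0.1+\gamma)n$ non-neighbors. By (\ref{budget}), at least $(1/4-\gamma/2)n$ flags equal $1$.

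Call a node $v$ \emph{live} if $d_v<m$, or if $d_v>m$ and $w_v=1$. Let $\ell\le\gamma n$ be the number of live nodes, and put $\lambda=p^3\ell/n$. A move without a live node does not decrease $X$. Hence, $\Delta X\ge Y$, where $Y$ is the total change due to the transfers, additions, and removals that involve a live node.

First consider a wedge in which only one node has a degree other than $m$. A transfer on it leaves $X$ unchanged. If $d_j<m$, then a removal changes $X$ by $+4$ and an addition by $-1$. For each such $j$, at least $(0.15\cdot0.8-O(\gamma))n^2$ of these wedges admit a removal, and at most $(0.1+\gamma)n^2$ are open. If $i$ is live with $d_i>m$, then no addition is possible, and a removal changes $X$ by $+1$. At least $(0.9\cdot0.8-O(\gamma))n^2$ wedges admit one. Only $O(\gamma\ell n^2)$ wedges contain a live node and a second node of degree other than $m$. Apply Lemma \ref{rates} with $m$ in place of $k$. As $a\ge p^3/8$, we obtain
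\[
\E Y\ge(0.38-O(\gamma))\,\ell n^2a/m^3\ge\lambda/25 .
\]

Each move changes $X$ by at most $4$. The picks required for moves on $r$ given disjoint wedges have probability at most $(2p/n)^{3r}$, and at most $3\ell n^2$ wedges contain a live node. Thus, $r$ or more moves contribute to $Y$ with probability at most $(24\lambda)^r/r!$. It follows that $\E[Y^2e^{|Y|}]=O(\lambda)$. For a small constant $\vartheta>0$,
\[
\E e^{-\vartheta\Delta X}\le1-\vartheta\lambda/25+O(\vartheta^2\lambda)\le1 .
\]
By optional stopping, from any state with $\gamma n/2\le X\le\gamma n$, the probability of reaching $0$ before exceeding $\gamma n$ is at most $e^{-\vartheta\gamma n/2}$.

It remains to exclude a jump from above $\gamma n$ to below $\gamma n/2$. Degrees change by at most one per round, so before such a jump they are all at least $n/2$. The jump needs $r\ge\gamma n/8$ matched pairs, which has probability at most $2^r/r!\le e^{-n}$. A union bound over the first $e^{c_0n}$ rounds and the two values of $m$ completes the proof.
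\end{proof}

\section{Conclusions}\label{concl}

The algorithm of \cite{YES} converges almost surely, but not in polynomial time. In the sparse regime of Theorem \ref{sparse}, it typically exhausts its edge budget in $O(k)$ rounds and then remains an irregular expander for a time exponential in $k$. In the dense regime of Theorem \ref{dense}, neither a favorable initial graph nor a choice of parameters avoids a time exponential in $n$. In both cases, the obstruction is that a single irregular node can trigger a change in the number of edges, and thereby create more irregular nodes.

We have not proved a superpolynomial bound for constant $k$, the regime of the simulation in \cite{YES}. There, one expects rare nodes of very low degree to appear, and a proof would have to show that clusters of them heal rather than spread. The same issue limits Theorem \ref{sparse} to $e^{\Omega(k)}$ rounds. We conjecture that the true time is at least exponential in $n$ for typical initial graphs, for every fixed non-integer $k>2$ and every sufficiently small fixed $\beta$.

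\end{document}
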